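# A Short Proof of the Regret Bound for Combinatorial Gaussian Process Bandits with Probabilistically Triggered Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial bandit with probabilistically triggered arms, a base arm can contribute to the regret in rounds in which it is not observed. Demirel and Tekin (2021) proved that, under a Gaussian process (GP) prior and a monotone Lipschitz reward, their ComGP-UCB algorithm nevertheless has regret $O(m\sqrt{T\log T/p^*})$ with high probability. Here $m$ is the number of base arms and $p^*$ is the least positive triggering probability. Their proof compares, for every arm and round, how often the arm was observed with how often it could have been. We show that this comparison is unnecessary. Once a fixed threshold is subtracted from the posterior standard deviations, their sum over the observed arms has a deterministic bound, and one application of Chebyshev's inequality accounts for the triggering. This gives the original regret bound, with its constants, and a failure probability that no longer contains the factor $m$.

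## 1 INTRODUCTION

In a multi-armed bandit, a learner repeatedly chooses among arms with unknown means, and its regret is the reward it loses by not knowing them. In the combinatorial version, it chooses a set of base arms, called a super arm, and sees their individual outcomes. Chen et al. (2016) allowed the chosen arms to trigger further arms at random. Regret bounds for this model depend on the least positive triggering probability $p^*$. Wang and Chen (2017) showed that this dependence cannot be removed in general, but can be under a triggering probability modulated (TPM) Lipschitz condition.

Demirel and Tekin (2021) placed a GP prior on the base arm means and analyzed ComGP-UCB, a combinatorial form of GP-UCB (Srinivas et al., 2010). The difficulty in their main theorem is that regret is charged to every arm that could be triggered, while only the triggered arms are observed. They compare the number $N_i(t)$ of observations of arm $i$ with the number $M_i(t)$ of opportunities to observe it. A separate lemma bounds the number of rounds in which some $N_i(t)$ lags behind its expected share of $M_i(t)$. The other rounds are reindexed by the random times of these opportunities and summed arm by arm. We know of no other proof of their theorem.

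The same comparison of counters is used by Hüyük and Tekin (2019) and, for censored feedback, by Guinet et al. (2022). It can be shortened with a time-uniform inequality of the kind used by Dann et al. (2017). That route still needs both counters, an exponential maximal inequality, and a union bound over the counters.

Liu et al. (2023) avoid the comparison by replacing a triggering probability with the indicator of the triggering event inside an expectation. They call this *triggering probability equivalence* and use it to bound expected regret. Applied directly to the posterior standard deviations, it gives $1/p^*$ in place of $1/\sqrt{p^*}$. Applied to their squares, it loses a factor $\sqrt{\log T}$.

**Table 1: The Two Proofs of Theorem 1**

| | Demirel and Tekin (2021) | This paper |
|---|---|---|
| Quantity controlled | $N_i(t)$ against $M_i(t)$, for all $i,t$ | One sum, at time $T$ |
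| Triggering estimate | Separate lemma | Chebyshev's inequality |
| Split into good and bad rounds | Yes | No |
| Reindexing by random times | Yes | No |
| Failure probability beyond $\delta$ | $\frac m\alpha+\frac{2m}{\rho^2\alpha}\mathbb E[\frac1{p^*}]$ | $\frac{2}{\rho\alpha}\mathbb E[\frac1{p^*}]$ |

In this work, we apply the equivalence only to the part of each standard deviation that exceeds $\sigma/\sqrt{p^*T}$, where $\sigma^2$ is the noise variance. Discarding small confidence widths is an established idea. It appears as *reverse amortization* in Wang and Chen (2017) and as *clipping* in Simchowitz and Jamieson (2019), and Liu et al. (2024) combine reverse amortization with the equivalence to bound expected regret. Our contribution is to observe that, at this threshold, one deterministic estimate gives both the leading term of Demirel and Tekin's bound and the variance of the remainder. The rest of the proof is the usual optimism argument and two standard facts about GPs, all proved below.

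Sections 2 and 3 recall the model and the algorithm. Section 4 states and proves the bounds, and Section 5 concludes.

## 2 PROBLEM FORMULATION

We work in the model of Demirel and Tekin (2021). There are $T$ rounds and $m$ base arms, with contexts $\boldsymbol x_1,\dots,\boldsymbol x_m\in[0,1]^d$. In round $t$, the learner chooses a super arm $S(t)$ from a family $\mathcal I\subseteq 2^{[m]}$. A random set $S'(t)\supseteq S(t)$ is then triggered and observed.

### 2.1 Base Arm Outcomes

The mean of arm $i$ is $\mu_i=f(\boldsymbol x_i)$, where $f$ is drawn from a centered GP whose kernel satisfies $k(\boldsymbol x,\boldsymbol x)\le1$. Write $\boldsymbol\mu=(\mu_1,\dots,\mu_m)$. The outcome of arm $i$ in round $t$ is $Y_i(t)=\mu_i+\epsilon_{i,t}$. The noise variables have law $\mathcal N(0,\sigma^2)$, with $\sigma>0$, and are independent of each other and of $f$.

### 2.2 Triggering Process

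Triggering starts from $S(t)$ and spreads from triggered arms to further arms. Given $\boldsymbol\mu$ and the past, playing $S$ triggers arm $i$ with probability $p_i^S$. Define

$$\tilde S:=\{i:p_i^S>0\},\qquad p^*:=\min\{p_i^S:S\in\mathcal I,\ i\in\tilde S\}.$$

The probabilities may depend on $\boldsymbol\mu$, so $p^*$ is a random variable. The triggering events of different arms in one round may be dependent.

### 2.3 Reward

In the following assumptions, $S$ ranges over $\mathcal I$ and $\boldsymbol\mu,\boldsymbol\nu$ range over $\mathbb R^m$.

**Assumption 1.** *The expected reward of $S$ under $\boldsymbol\mu$ is a function $r(S,\boldsymbol\mu)$.*

**Assumption 2.** *(Monotonicity) If $\boldsymbol\mu\le\boldsymbol\nu$ coordinatewise, then $r(S,\boldsymbol\mu)\le r(S,\boldsymbol\nu)$.*

**Assumption 3.** *(Lipschitz continuity) For a constant $B>0$,*
$$|r(S,\boldsymbol\mu)-r(S,\boldsymbol\nu)|\le B\sum_{i\in\tilde S}|\mu_i-\nu_i|.$$

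**Assumption 4.** *(TPM Lipschitz continuity) For a constant $\tilde B>0$, with $p_i^S$ evaluated under $\boldsymbol\mu$,*
$$|r(S,\boldsymbol\mu)-r(S,\boldsymbol\nu)|\le \tilde B\sum_{i\in\tilde S}p_i^S|\mu_i-\nu_i|.$$

Let $S^*$ maximize $r(\cdot,\boldsymbol\mu)$ over $\mathcal I$. The regret is

$$Reg_{\boldsymbol\mu}(T):=\sum_{t=1}^T\big(r(S^*,\boldsymbol\mu)-r(S(t),\boldsymbol\mu)\big).$$

### 2.4 Observation Model

Round $t$ reveals the pairs $(i,Y_i(t))$ for $i\in S'(t)$. Let $\mathcal F_t$ be the history through round $t$. Let $N_i(t)$ count the observations of arm $i$ before round $t$, and put $N(t):=\sum_iN_i(t)$.

Collect these $N(t)$ observations in a vector $\boldsymbol Y_t$. Let $\boldsymbol K_t$ be the kernel matrix of their contexts, and let $\boldsymbol k_t(i)$ be the vector of kernel values between those contexts and $\boldsymbol x_i$. As in Demirel and Tekin (2021, Section 2.4), the posterior of $\mu_i$ given $\mathcal F_{t-1}$ is Gaussian, with mean and variance

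$$\hat\mu_t(i)=\boldsymbol k_t(i)^\top(\boldsymbol K_t+\sigma^2\boldsymbol I)^{-1}\boldsymbol Y_t,\tag{1}$$

$$\hat\sigma_t^2(i)=k(\boldsymbol x_i,\boldsymbol x_i)-\boldsymbol k_t(i)^\top(\boldsymbol K_t+\sigma^2\boldsymbol I)^{-1}\boldsymbol k_t(i).\tag{2}$$

This feature of the model reflects how triggering spreads. When each step is decided by outcomes already revealed and by independent randomness, the triggering contributes a likelihood factor that does not involve $\boldsymbol\mu$, and this factor cancels in Bayes' rule.

## 3 ComGP-UCB ALGORITHM

Fix $\delta\in(0,1)$ and an increasing positive sequence $(\pi_n)_{n\ge1}$ with $\sum_n1/\pi_n=1$. Set $\pi_0:=1$ to cover the first round, and let $\beta_n:=2\log(mT\pi_n/\delta)$. We use only the fact that

$$2\log(mT/\delta)\le\beta_{N(t)}\le\beta_{mT}.\tag{3}$$

**Algorithm 1** ComGP-UCB (Demirel and Tekin, 2021). For $t=1,\dots,T$:

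1. Compute $\bar\mu_t(i):=\hat\mu_t(i)+\sqrt{\beta_{N(t)}}\,\hat\sigma_t(i)$ for each $i\in[m]$.
2. Obtain $S(t)\in\arg\max_{S\in\mathcal I}r(S,\bar{\boldsymbol\mu}_t)$ from an exact oracle, with ties broken by a fixed rule.
3. Play $S(t)$ and update (1) and (2) with the observed outcomes.

## 4 REGRET ANALYSIS

### 4.1 Main Results

**Theorem 1.** *Suppose that Assumptions 1, 2 and 3 hold. For all $\delta,\rho\in(0,1)$ and $\alpha>0$, ComGP-UCB satisfies*

$$\mathbb P\left\{Reg_{\boldsymbol\mu}(T)\le4mB\sqrt{\frac{T\beta_{mT}\sigma^2}{(1-\rho)p^*}}+2m\alpha B\sqrt{\beta_{mT}}\right\}\ge1-\delta-\frac{2}{\rho\alpha}\,\mathbb E_{\boldsymbol\mu}\Big[\frac1{p^*}\Big].$$

Theorem 1 of Demirel and Tekin (2021) concerns the same event, for $\alpha\in[mT]$. It bounds the probability below by the smaller quantity $1-\delta-\frac m\alpha-\frac{2m}{\rho^2\alpha}\mathbb E_{\boldsymbol\mu}[\frac1{p^*}]$, so it follows from the statement above. Taking $\alpha=\sqrt T$ gives their Corollary 1 under a weaker condition on $T$.

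**Corollary 1.** *In the setting of Theorem 1, if $\sqrt T\ge\frac{2}{\rho\delta}\mathbb E_{\boldsymbol\mu}[\frac1{p^*}]$, then with probability at least $1-2\delta$,*

$$Reg_{\boldsymbol\mu}(T)\le4mB\sqrt{\frac{T\beta_{mT}\sigma^2}{(1-\rho)p^*}}+2mB\sqrt{T\beta_{mT}}.$$

For completeness, we also include their second bound. It is stated in terms of their *pseudo-information gain*,

$$\gamma^{PTA}_{T,\boldsymbol\mu}:=\frac12\sum_{t=1}^T\sum_{i\in\tilde S(t)}\big(p_i^{S(t)}\big)^2\log\big(1+\sigma^{-2}\hat\sigma_t^2(i)\big).$$

**Theorem 2.** *Suppose that Assumptions 1, 2 and 4 hold, and let $C:=8\tilde B^2/\log(1+\sigma^{-2})$. With probability at least $1-\delta$, ComGP-UCB satisfies*

$$Reg_{\boldsymbol\mu}(T)\le\sqrt{CmT\beta_{mT}\gamma^{PTA}_{T,\boldsymbol\mu}}.$$

Theorem 2 needs no control of the triggering process, and our proof of it only condenses theirs.

### 4.2 Preliminaries for the Proofs

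Write $x_+:=\max\{x,0\}$, and define the confidence event

$$\mathcal G:=\Big\{|\hat\mu_t(i)-\mu_i|\le\sqrt{\beta_{N(t)}}\,\hat\sigma_t(i)\ \text{ for all } i\in[m],\ t\in[T]\Big\}.$$

On $\mathcal G$, we have the usual optimism inequalities

$$0\le\bar\mu_t(i)-\mu_i\le2\sqrt{\beta_{mT}}\,\hat\sigma_t(i),\qquad r(S^*,\boldsymbol\mu)\le r(S^*,\bar{\boldsymbol\mu}_t)\le r(S(t),\bar{\boldsymbol\mu}_t),\tag{4}$$

where the first pair uses (3), and the second pair uses Assumption 2 and the choice of $S(t)$.

### 4.3 Supplemental Lemma

Both parts of the next lemma are standard, and Demirel and Tekin use them too. Part (a) is the argument of Srinivas et al. (2010, Lemma 5.1). For part (b), see also Shekhar and Javidi (2018, Proposition 3).

**Lemma 1.** *(a) $\mathbb P\{\mathcal G\}\ge1-\delta$. (b) $\hat\sigma_t(i)\le1$, and $\hat\sigma_t(i)\le\sigma/\sqrt{N_i(t)}$ whenever $N_i(t)\ge1$.*

*Proof.* (a) A standard normal variable exceeds $c\ge0$ in absolute value with probability at most $e^{-c^2/2}$. Conditioning on $\mathcal F_{t-1}$ and using (3), each of the $mT$ inequalities defining $\mathcal G$ therefore fails with probability at most $\delta/(mT)$.

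(b) Put $\kappa:=k(\boldsymbol x_i,\boldsymbol x_i)$. Completing the square in (2) gives

$$\hat\sigma_t^2(i)=\min_{\boldsymbol w}\big\{\kappa-2\boldsymbol w^\top\boldsymbol k_t(i)+\boldsymbol w^\top(\boldsymbol K_t+\sigma^2\boldsymbol I)\boldsymbol w\big\}.$$

The choice $\boldsymbol w=0$ gives $\kappa\le1$. Putting weight $1/N_i(t)$ on each observation of arm $i$, and zero elsewhere, gives $\kappa-2\kappa+\kappa+\sigma^2/N_i(t)$. ∎

### 4.4 Proof of Theorem 1

By (4) and Assumption 3, on $\mathcal G$ we have

$$Reg_{\boldsymbol\mu}(T)\le2mB\sqrt{\beta_{mT}}\;W,\qquad W:=\frac1m\sum_{t=1}^T\sum_{i\in\tilde S(t)}\hat\sigma_t(i).\tag{5}$$

To bound $W$, we condition on $\boldsymbol\mu$ (but not on $\mathcal G$), so that $p^*$ is a constant. Write $\mathbb E_t:=\mathbb E[\,\cdot\mid\boldsymbol\mu,\mathcal F_{t-1}]$, and set

$$\eta:=\frac{\sigma}{\sqrt{p^*T}},\qquad L:=\sigma\sqrt{p^*T},\qquad X_t:=\frac1m\sum_{i\in S'(t)}\big(\hat\sigma_t(i)-\eta\big)_+\in[0,1].$$

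**Bounding the observed sum.** In the rounds in which arm $i$ is observed, $N_i(t)$ takes the values $0,1,2,\dots$ in turn. Hence Lemma 1(b) gives, on every sample path,

$$\sum_{t=1}^TX_t\le1+\sum_{n\ge1}\Big(\frac{\sigma}{\sqrt n}-\eta\Big)_+\le1+\int_0^{p^*T}\Big(\frac{\sigma}{\sqrt x}-\eta\Big)dx=1+L.\tag{6}$$

**Bounding $W$.** Both $S(t)$ and $\hat\sigma_t$ are determined by $\mathcal F_{t-1}$, and each arm of $\tilde S(t)$ is triggered with probability at least $p^*$. Thus

$$\mathbb E_tX_t\ge\frac{p^*}{m}\sum_{i\in\tilde S(t)}\hat\sigma_t(i)-p^*\eta.$$

Let $Z:=\sum_{t=1}^T(\mathbb E_tX_t-X_t)$. Summing over $t$, and using $p^*\eta T=L$ and (6), we get

$$p^*W\le L+\sum_{t=1}^T\mathbb E_tX_t\le2L+1+Z.\tag{7}$$

The terms of $Z$ are martingale differences, hence orthogonal. Since $X_t^2\le X_t$, the same estimate (6) gives

$$\mathbb E[Z^2\mid\boldsymbol\mu]\le\mathbb E\Big[\sum_{t=1}^TX_t^2\,\Big|\,\boldsymbol\mu\Big]\le L+1.$$

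Put $u:=\rho L+\alpha p^*-1$. If $\alpha p^*\ge2$, then $u\ge\rho(L+1)$ and $u\ge\alpha p^*/2$. By (7) and Chebyshev's inequality,

$$\mathbb P\Big\{W>(2+\rho)\sigma\sqrt{T/p^*}+\alpha\,\Big|\,\boldsymbol\mu\Big\}\le\mathbb P\{Z>u\mid\boldsymbol\mu\}\le\frac{L+1}{u^2}\le\frac{2}{\rho\alpha p^*}.\tag{8}$$

If $\alpha p^*<2$, the last expression exceeds $1$, so it bounds the first in this case too.

Finally, average (8) over $\boldsymbol\mu$ and add $\mathbb P\{\neg\mathcal G\}\le\delta$. The theorem follows from (5), because $2+\rho\le2/\sqrt{1-\rho}$. ∎

### 4.5 Proof of Theorem 2

On $\mathcal G$, with sums over $t\in[T]$ and $i\in\tilde S(t)$, we have

$$Reg_{\boldsymbol\mu}(T)^2\le4\tilde B^2\beta_{mT}\Big(\sum_{t,i}p_i^{S(t)}\hat\sigma_t(i)\Big)^2\le4\tilde B^2\beta_{mT}\,mT\sum_{t,i}\big(p_i^{S(t)}\big)^2\hat\sigma_t^2(i)\le CmT\beta_{mT}\gamma^{PTA}_{T,\boldsymbol\mu}.$$

The first inequality follows from (4) and Assumption 4, and the second is Cauchy–Schwarz. The third uses $v\log(1+\sigma^{-2})\le\log(1+\sigma^{-2}v)$ for $v\in[0,1]$, which holds by concavity. Lemma 1(a) completes the proof. ∎

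## 5 CONCLUSION

We proved the main regret bound of Demirel and Tekin (2021), with its original constants and a smaller failure probability, without tracking how often any arm could have been triggered. The triggering is handled by the estimate (6) and Chebyshev's inequality. The bound on $W$ uses only that the widths are known before each round and are at most $\min\{1,\sigma/\sqrt{N_i(t)}\}$. It therefore applies to any algorithm whose confidence widths have these two properties.
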